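# Whole Robustness at No Premium: A Self-Calibrating Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed error distributions shield Bayesian linear regression from outliers, but they are only working models. Two costs are therefore usually accepted: efficiency is lost under normal errors, and credible intervals have the wrong coverage unless the posterior is corrected. We show that both costs can be removed by using an error family that is closed under the addition of Gaussian noise. The infinitesimal form of this property is necessary for correct coverage, and the Student and log-Pareto-tailed normal families lack it. We construct a family with two scale parameters that has it and is wholly robust. For every error distribution with a bounded density and a finite logarithmic moment, the uncorrected posterior of the slopes is asymptotically normal and its credible intervals have asymptotically exact coverage. It is also never less efficient than least squares, and is strictly more efficient whenever the errors are not sub-Gaussian. The design is fixed. No symmetry, smoothness or finite variance of the errors is required, and with continuous covariates the pseudo-true parameter need not be unique.

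## 1 Introduction

Normal linear regression has two virtues. It is efficient when the errors are normal, and its credible intervals for the slopes stay asymptotically correct under any other error distribution with finite variance. Its defect is that one outlier can move the posterior arbitrarily far.

The Bayesian remedy has been to thicken the tails, with normal mixtures (Box and Tiao, 1968) or the Student distribution (West, 1984). Building on Desgagné (2015), Gagnon, Desgagné and Bédard (2020) proved that log-regularly varying tails give *whole robustness*: as the outliers recede, the posterior converges to the one computed without them. They recommended the log-Pareto-tailed normal (LPTN) distribution. Other densities and priors have since been treated by Hamura, Irie and Sugasawa (2022, 2024) and Gagnon (2025).

Gagnon et al. (2020) framed their goal, after Anscombe (1960), as high protection for a low premium. They also stressed the scale parameter, because it determines the uncertainty reported for the coefficients. Whole robustness does not say that this uncertainty is right. A heavy-tailed likelihood is almost always misspecified, and the posterior variance then generally differs from the sampling variance (Kleijn and van der Vaart, 2012).

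Existing remedies mostly modify the posterior, through a sandwich matrix or a learning rate (Müller, 2013; Frazier, Drovandi and Kohn, 2023; see Jewson, 2026, for a review). Gagnon and Desgagné (2026) follow this route in robust regression, with a calibrated generalised posterior based on Tukey's biweight. Semiparametric posteriors need no correction, but results such as those of Chae, Kim and Kleijn (2019) assume symmetric, smooth errors that lie in the model.

Our objective is an ordinary parametric posterior that is wholly robust and keeps both virtues of the normal model. We proceed in three steps.

The first step identifies the relevant structure. If the model can vary the variance of an additive Gaussian component of the error, the likelihood equation for that variance is the information equality for the slopes. The posterior then calibrates itself. Together with the likelihood equation for the overall scale, this equality also forces the asymptotic variance to be at most that of ordinary least squares (OLS).

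The second step shows that the structure is necessary for calibration (Theorem 2.1). In particular, the normal is the only regular location–scale family that is calibrated under all error distributions.

The third step is the main contribution. We construct a wholly robust model with this structure, and prove calibration and dominance over OLS under very weak conditions on the errors (Theorems 3.1 and 3.2). Standard theorems on misspecified posteriors do not apply here. The likelihood is unbounded, and its limit can have several maximisers, possibly on the boundary.

Two ideas have earlier sources. Cox (1983) and Chesher (1984) observed that the score for random variation in a parameter is the discrepancy in the information equality; they used this to study and detect overdispersion. Fiorentini and Sentana (2023) used the likelihood equations of normal mixtures to obtain consistency under misspecification. Dominance over normal-theory methods is known for normal scores (Chernoff and Savage, 1958), adaptive estimators (Bickel, 1982) and score-matching M-estimators (Feng, Kao, Xu and Samworth, 2024), the last of which also satisfy the information equality. Those procedures are nonparametric and frequentist. We know of no earlier robust parametric posterior that has been shown to have both properties.

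Section 2 contains the first two steps and Section 3 the third. Section 4 concludes, and the proofs of the theorems are in Section 5.

## 2 Calibration in Linear Regression via Gaussian Convolution

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $g_s(z)=g(z/s)/s$ for a rescaled density.

### 2.1 Linear Regression Model

The working model has $p\ge2$ coefficients:
$$Y_i=\mu+\mathbf x_i^T\boldsymbol\beta+\epsilon_i,\qquad \mathbf x_i\in\mathbb R^{p-1},\quad i=1,\dots,n,$$
where the $\epsilon_i$ are independent with density $f_\eta$. We put $\theta=(\mu,\eta)$ and $f_\theta(z)=f_\eta(z-\mu)$. The data are in fact generated by
$$Y_i=\mathbf x_i^T\boldsymbol\beta_0+e_i,\qquad e_i\overset{\text{iid}}{\sim}F .$$
The distribution $F$ absorbs the true intercept and need not belong to the model. With $e\sim F$ and $\psi_\theta=-f_\theta'/f_\theta$, define
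$$m(\theta)=\mathbb E\log f_\theta(e),\qquad V(\theta)=\mathbb E\,\psi_\theta(e)^2,\qquad H(\theta)=\mathbb E\,\psi_\theta'(e),$$
and let $S_n=\sum_{i}(\mathbf x_i-\bar{\mathbf x}_n)(\mathbf x_i-\bar{\mathbf x}_n)^T$.

In regular cases, the posterior of $\boldsymbol\beta$ has approximate covariance $H^{-1}S_n^{-1}$ and its centre has covariance $VH^{-2}S_n^{-1}$, with $V$ and $H$ evaluated at the maximiser of $m$. OLS has covariance $\operatorname{Var}(F)S_n^{-1}$. We therefore want $V=H$ and $1/H\le \operatorname{Var}(F)$, whatever $F$ may be.

### 2.2 Heat-Closed Families

**Definition 2.1.** A family of densities is *heat-closed* if, with each member $f$, it contains the translates of $f$, the rescalings of $f$, and the convolutions $f*\varphi_s$ for $s>0$.

**Proposition 2.1.** *Let a positive, twice differentiable $f$ maximise $\mathbb E\log f(e)$ over a heat-closed family. Suppose that $V$ and $H$ are finite, and that derivatives along the operations considered may be taken under the integral signs. Then*
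$$\mathbb E\,\psi(e)=0,\qquad \mathbb E[e\,\psi(e)]=1,\qquad V\le H,$$
*and consequently*
$$V/H^2\le 1/H\le 1/V\le \operatorname{Var}(F).$$
*If $f=f_0*\varphi_s$ for a distribution $f_0$, and the family contains $f_0*\varphi_{s'}$ for all $s'$ near $s$, then $V=H$.*

*Proof.* At $t=0$, the logarithms of $f(z-t)$, $e^{-t}f(e^{-t}z)$ and $f*\varphi_{\sqrt t}(z)$ have derivatives
$$\psi(z),\qquad z\psi(z)-1,\qquad \frac{f''(z)}{2f(z)}=\frac{\psi(z)^2-\psi'(z)}2 .$$
At a maximum, the first two have mean zero. The third has nonpositive mean, and mean zero if the Gaussian variance can also be decreased. If $\operatorname{Var}(F)<\infty$, then $1=\operatorname{Cov}(e,\psi(e))^2\le V\operatorname{Var}(F)$. ∎

Normal mixtures with all variances free are heat-closed, but they are not wholly robust.

### 2.3 Necessity

Fix an interior parameter $\theta_0$. We call the family *regular* at $\theta_0$ if the following hold.

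- **(R1)** The densities $f_\theta$ are positive and distinct. On each compact set of parameters, $|\log f_\theta(z)-\log f_{\theta'}(z)|\le A(z)|\theta-\theta'|$, where $\int e^{cA}f_{\theta_0}<\infty$ for some $c>0$.
- **(R2)** For almost every $z$, $\log f_\theta(z)$ has a gradient $s(z)$ at $\theta_0$, and $\int ss^Tf_{\theta_0}$ is nonsingular.
- **(R3)** For each $w\in C_c^\infty(\mathbb R)$, the map $\theta\mapsto\int wf_\theta$ is twice continuously differentiable near $\theta_0$.

For $q\in(0,1)$, put $z_q=\Phi^{-1}((1+q)/2)$.

**Theorem 2.1.** *Let the family be regular at $\theta_0$. Let the covariates be iid, bounded, centred and independent of the errors, with nonsingular covariance. Let the prior have a positive continuous density on a compact set with $(\boldsymbol\beta_0,\theta_0)$ in its interior. Suppose that no vector $c$ satisfies*
$$f_{\theta_0}''=c^Ts\,f_{\theta_0}\tag{2.1}$$
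*in the sense of distributions.*

*Then there is $w\in C_c^\infty(\mathbb R)$ such that $(1+\delta w)f_{\theta_0}$ is a density for all small $\delta>0$. When $F$ has this density, the coverage of the level $q$ equal-tailed credible interval for any slope converges to*
$$2\Phi\big(z_q\sqrt{1-\delta/V(\theta_0)}\big)-1<q .$$

*Proof.* See Section 5.1.

Equation (2.1) says that adding Gaussian noise is a direction tangent to the model. For a location–scale family it reads $f''=af'+b(zf)'$. Fourier transformation turns this into a first-order linear equation for the characteristic function, which forces $f$ to be normal.

Estimating the usual tuning constants does not help. For the LPTN, $f''$ has atoms where the tails meet the centre, whereas the scores are functions. For the Student, $f''/f$ is bounded on $\mathbb R$ and has double complex poles. The score for the degrees of freedom is unbounded, and the other two scores have only simple poles.

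## 3 Calibrated, Efficient and Robust Regression Using LPSN

### 3.1 LPSN Distribution

Fix $\rho\in(0,1)$ and $\kappa>1$. We model the errors as
$$\epsilon_i=\sigma Z_i+\tau B_iU_i,$$
where all variables are independent, $Z_i\sim\mathcal N(0,1)$, $B_i\sim\text{Bernoulli}(1-\rho)$, and $U_i$ has the log-Pareto density
$$h(u)=\frac{\kappa}{2(1+|u|)\{1+\log(1+|u|)\}^{\kappa+1}} .$$
We call this the *log-Pareto-shifted normal* (LPSN) distribution. Its density is
$$f_{\sigma,\tau}=\rho\,\varphi_\sigma+(1-\rho)\,\varphi_\sigma*h_\tau,\qquad f_{\sigma,0}=\varphi_\sigma .$$
Thus $\theta=(\mu,\sigma,\tau)$ ranges over $\Theta=\mathbb R\times(0,\infty)\times[0,\infty)$. The prior is
$$\pi(\mu,\boldsymbol\beta,\sigma,\tau)\propto(\sigma+\tau)^{-2}.$$
This is the usual prior $1/\sigma$, combined with the proper density $(1+\lambda)^{-2}$ for $\lambda=\tau/\sigma$. The posterior $\Pi(\cdot\mid\mathbf y_n)$ is regression and scale equivariant.

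Shift models for outliers are classical (Verdinelli and Wasserman, 1991), and $h$ is used by Hamura et al. (2024). What matters here is that the outliers carry the same Gaussian noise as the other observations, and that $\sigma$ and $\tau$ are estimated separately. This makes the family heat-closed.

### 3.2 Calibration and Efficiency of the LPSN Model

Let $\mathcal K$ be the set of maximisers of $m$ over $\Theta$, and put $v(\theta)=1/V(\theta)$. We assume the following.

- **(A1)** $F$ has a bounded density and $\mathbb E\log(1+|e|)<\infty$.
- **(A2)** The $\mathbf x_i$ are fixed. Their empirical distribution $Q_n$ converges weakly, together with its second moments, to a distribution $Q$ with finite nonsingular covariance.
- **(A3)** Either $Q$ is not carried by finitely many parallel hyperplanes, or no two points of $\mathcal K$ have the same $(\sigma,\tau)$.

With continuous covariates, (A3) holds for every $F$.

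**Theorem 3.1.** *Assume (A1)–(A3). Then $\mathcal K$ is nonempty and compact, and the LPSN posterior is almost surely proper for large $n$. There are random elements $\hat\theta_n\in\mathcal K$ and $\hat{\boldsymbol\beta}_n$ such that, with $v_n=v(\hat\theta_n)$, the following hold as $n\to\infty$.*

**(a)** *In probability,*
$$\big\|\Pi(\boldsymbol\beta\in\cdot\mid\mathbf y_n)-\mathcal N(\hat{\boldsymbol\beta}_n,\,v_nS_n^{-1})\big\|_{TV}\to0,$$
*and $\Pi(|\theta-\hat\theta_n|>\xi\mid\mathbf y_n)\to0$ for every $\xi>0$.*

**(b)** *The vector $v_n^{-1/2}S_n^{1/2}(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)$ converges in distribution to $\mathcal N(0,I)$, and is asymptotically independent of $v_n$.*

**(c)** *For every $\mathbf c\ne0$, the coverage of the level $q$ equal-tailed credible interval for $\mathbf c^T\boldsymbol\beta$ tends to $q$. So does the coverage of the level $q$ credible ellipsoid of shape $S_n^{-1}$ centred at the posterior medians.*

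**(d)** *On $\mathcal K$, the function $v$ is bounded away from $0$ and $\infty$, and*
$$\max_{\mathcal K}v\le\operatorname{Var}(F).$$
*The inequality is strict if $F$ is not sub-Gaussian. If $F=\mathcal N(\mu_0,\sigma_0^2)$, then $\mathcal K=\{(\mu_0,\sigma_0,0)\}$, $v_n=\sigma_0^2$, and $\hat{\boldsymbol\beta}_n$ is the OLS estimator.*

*Proof.* See Sections 5.2 and 5.3.

The same variance appears in (a) and (b). For the slopes, the posterior thus behaves as it would under a correct model, even for skewed, multimodal or Cauchy errors.

Result (d) says that the asymptotic premium for the slopes is zero under normal errors, for any $\rho$ and $\kappa$. It also says that under no error distribution satisfying (A1) would OLS have been more efficient.

**Remark 3.1.** When $\mathcal K$ has several points, the posterior need not converge (Berk, 1966). The proof shows that it selects one point at random. The selection is asymptotically independent of the scores for the slopes, which is why coverage is unaffected.

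**Remark 3.2.** The second alternative in (A3) covers analysis of variance and covariance when, for example, $\mathcal K$ is a single point. Some such condition is needed to identify the slopes. If two locations fit $F$ equally well with the same scales, each group in a two-sample design can be centred at either one.

### 3.3 Resolution of Conflicts

We now study protection, first with $n$ fixed as in Gagnon et al. (2020), and then with $n\to\infty$ taken first.

**Theorem 3.2.**

**(a)** *Fix $n=k+\ell$ and let $y_i=a_i+b_i\omega$, where $b_i=0$ for $k$ nonoutliers $\mathbf y_k$ and $b_i\neq0$ for $\ell\ge1$ outliers. Suppose that any $p$ of the vectors $(1,\mathbf x_i^T)$ are linearly independent, and that for large $\omega$ no hyperplane fits $p+1$ observations exactly. If $k\ge\ell+p$, then as $\omega\to\infty$,*
$$\|\Pi(\cdot\mid\mathbf y_n)-\Pi(\cdot\mid\mathbf y_k)\|_{TV}\to0$$
*for the joint posterior of $(\mu,\boldsymbol\beta,\sigma,\tau)$.*

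**(b)** *Let $F=\alpha\,\mathcal N(0,\sigma_0^2)+(1-\alpha)F_\omega$ with $1/2<\alpha<1$. Suppose that the $F_\omega$ have uniformly bounded densities supported on $\{\omega\le|z|\le C\omega\}$, with $C$ fixed. Then as $\omega\to\infty$, uniformly over $\theta\in\mathcal K$,*
$$\mu\to0,\qquad\sigma\to\sigma_0,\qquad v(\theta)\to\sigma_0^2/\alpha .$$

*Proof.* See Section 5.4.

Result (a) is whole robustness. The condition $k\ge\ell+p$ is the one obtained by Hamura et al. (2022) for a different model with a proper prior.

In (b), $\sigma_0^2/\alpha$ is the variance factor of an oracle who deletes the outliers and applies OLS. The scale of the uncontaminated errors is recovered as well, and $\rho$ need not match $\alpha$.

## 4 Conclusion

Whole robustness is compatible with correct credible intervals and with a zero asymptotic premium, without modifying Bayes' theorem. No regular robust location–scale family can be calibrated for all error distributions. One extra scale parameter is enough, provided that it makes the family closed under Gaussian convolution.

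The calibration result has limits. It concerns the slopes, since the intercept and the scales have no model-free meaning for a general $F$. It is asymptotic with $p$ and $F$ fixed, and it requires the error distribution not to depend on the covariates. Heteroscedasticity and outliers with diverging leverage are not covered.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We take $\boldsymbol\beta_0=0$ without loss of generality.

### 5.1 Proof of Theorem 2.1

Write $f=f_{\theta_0}$ and $t=\theta-\theta_0$. By (R1), (R2) and dominated convergence, $\int wf_\theta$ has gradient $\int wsf$ at $\theta_0$ for every bounded $w$. In particular, $\int sf=0$.

There is $w\in C_c^\infty$ with
$$\int wf=0,\qquad\int wsf=0,\qquad\int w''f=1 .$$
Otherwise the last functional would vanish on the common kernel of the others, so that $f''=c_0f+c^Tsf$. Testing this against smooth cut-offs $\chi(z/R)$ and letting $R\to\infty$ gives $c_0=0$, which is (2.1).

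Let $D=\log(f_\theta/f)$, and write $D=(e^D-1)-(e^D-1-D)$. The last term is at most $|t|^2A^2e^{|t|A}$. Dominated convergence therefore gives, for bounded $g$,
$$\int gDf=\int g(f_\theta-f)-\frac12\int g\,(t^Ts)^2f+o(|t|^2).$$
On compact sets, $g=1$ and identifiability give $\int Df\le-c|t|^2$, while $g=w$ and (R3) give $|\int wDf|\le C|t|^2$.

Let $F$ have density $(1+\delta w)f$ with $\delta$ small. Then $\int D\,dF\le-c|t|^2$. This function has a second-order expansion at $\theta_0$, whose second derivative in $\mu$ is
$$\delta\int w''f-V=-(V-\delta).$$

The expected log-likelihood ratio in the regression model is obtained by replacing $\mu$ with $\mu+\mathbf x^T\boldsymbol\beta$ and averaging over $\mathbf x$. It is at most $-c(|t|^2+|\boldsymbol\beta|^2)$. Since $\mathbb E\mathbf x=0$, its Hessian is block diagonal, with $\boldsymbol\beta$-block $-(V-\delta)\Sigma$, where $\Sigma=\operatorname{Cov}(\mathbf x)$. The score for $\boldsymbol\beta$ has covariance $V\Sigma$.

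We use two facts about criterion functions that are Lipschitz in the parameter, with a square-integrable constant, and almost surely differentiable at a point (van der Vaart, 1998, proof of Corollary 5.53 and Lemma 19.31). The empirical process of their increments has expected supremum at most $Cr$ on the ball of radius $r$. It is also asymptotically linear on balls of radius $R/\sqrt n$.

Summing the first bound over dyadic shells shows that, with probability at least $1-C/R$, the log-likelihood ratio is at most $-cn(|t|^2+|\boldsymbol\beta|^2)$ outside the ball of radius $R/\sqrt n$. Inside that ball, the second fact gives the quadratic expansion.

Hence the posterior of $\sqrt n\,\boldsymbol\beta$ is asymptotically normal with covariance $\Sigma^{-1}/(V-\delta)$, and its centre converges to $\mathcal N(0,V\Sigma^{-1}/(V-\delta)^2)$. The stated coverage follows. ∎

### 5.2 Three Lemmas

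**Lemma 5.1.** *The density $f_{\sigma,\tau}$ is symmetric, unimodal and real analytic, and $\theta\mapsto f_\theta$ is injective on $\Theta$. Moreover:*

1. *For $\tau>0$,*
$$f_{\sigma,\tau}(z)\le\varphi_\sigma(z/2)+h_\tau(z/2),\qquad f_{\sigma,\tau}\le C\{1+\log(1+\tau/\sigma)\}^{\kappa+1}h_\sigma .$$
2. *For $(\sigma,\tau)$ in a compact subset of $(0,\infty)^2$, we have $ch\le f_{\sigma,\tau}\le Ch$. For each $j\ge0$, the first derivatives of $\partial_z^j\log f_{\sigma,\tau}(z)$ in $z$, $\sigma$ and $\tau$ are bounded. Also, $f_\theta(z)/h(z)\to1-\rho$ as $|z|\to\infty$.*
3. *For $\sigma$ in a compact subset of $(0,\infty)$, all $\tau\ge0$ and $j=1,2,3$, we have $|\partial_z^j\log f_{\sigma,\tau}(z)|\le C(1+|z|)^j$. These derivatives are jointly continuous in $(z,\sigma,\tau)$.*
4. *For $L\ge1$, we have $f_{1,\tau}\ge(1-CL^{-\kappa})\varphi$ if $\tau\le e^{-L}$, and $f_{1,\tau}\ge cL^{-\kappa-1}h$ if $\tau=e^{-L}$.*

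*Proof.* Convolution preserves symmetric unimodality, and Gaussian convolutions are analytic. The centre of symmetry determines $\mu$. The characteristic function $e^{-\sigma^2t^2/2}\{\rho+(1-\rho)\hat h(\tau t)\}$ determines $\sigma$ through its decay, and then determines $\tau$.

(1) In the convolution, one of the two arguments has modulus at least $|z|/2$. This gives the first bound. For the second, use $f_{\sigma,\tau}\le1/\sigma$ when $|z|\le\sigma$. When $|z|>\sigma$, use the first bound and $1+|z|/\sigma\le(1+\tau/\sigma)(1+|z|/\tau)$.

(2) We have $h(z-u)\le C(1+|u|)^2h(z)$ for all $z$ and $u$. On the compact set, $h_\tau$ is comparable to $h$ and $|\partial_\tau h_\tau|\le Ch_\tau$. Hence $f_{\sigma,\tau}$ is comparable to $h$. Placing the derivatives in $z$ and $\sigma$ on the Gaussian factor shows that $\partial_z^jf$, $\partial_z^j\partial_\sigma f$ and $\partial_z^j\partial_\tau f$ are bounded by $C_jh$. The limit follows by dominated convergence, since $h_\tau(z-u)/h(z)\to1$.

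(3) By scaling, take $\sigma=1$. Then $f^{(j)}(z)=\mathbb E\,\varphi^{(j)}(z-\tau BU)$. Where $|z-\tau BU|\le2|z|+1$, the integrand is at most $C(1+|z|)^j\varphi(z-\tau BU)$ in modulus. Elsewhere it is at most $C\varphi(z)\le Cf(z)/\rho$. Thus $|f^{(j)}|\le C(1+|z|)^jf$, which gives the bounds. Continuity follows by bounded convergence.

(4) We have $\mathbb P(|U|>e^{L/2})\le(2/L)^\kappa$ and $\varphi(z-u)+\varphi(z+u)\ge2\varphi(z)e^{-u^2/2}$. These give the first bound. The second follows from $f_{1,\tau}(z)\ge ch_\tau(|z|+1)$ and $h_\tau\ge(1+L)^{-\kappa-1}h$. ∎

Let $M$ bound the density of $F$. Then $\mathbb Ef_\theta(e)\le M$, so $m\le\log M$. By (A1) and Lemma 5.1(2), $m$ is finite when $\tau>0$. Thus $m^*=\sup_\Theta m$ is finite.

We extend $f_\theta$, and with it $m$, to $\bar\Theta=[-\infty,\infty]\times[0,\infty]^2$. Outside $\Theta$, set
$$f_\theta(z)=\begin{cases}(1-\rho)h_\tau(z-\mu)&\text{if }\mu\in\mathbb R,\ \sigma=0,\ 0<\tau<\infty,\\ \rho\,\varphi_\sigma(z-\mu)&\text{if }\mu\in\mathbb R,\ 0<\sigma<\infty,\ \tau=\infty,\\ 0&\text{otherwise.}\end{cases}$$
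If $\theta_j\in\Theta$ tends to $\theta\in\bar\Theta$, then $f_{\theta_j}(z)\to f_\theta(z)$ for $z\ne\mu$. For the zero limits, use Lemma 5.1(1) and $f_{\sigma,\tau}(z)\le\min\{1/\sigma,1/(2|z|)\}$.

The positive parts of $\log f_{\theta_j}(e)$ are uniformly integrable, because $\mathbb Ef_{\theta_j}(e)\le M$. Fatou's lemma therefore gives, for any $T_j\to\infty$,
$$\limsup_j m(\theta_j)\le\limsup_j\mathbb E\max\{\log f_{\theta_j}(e),-T_j\}\le m(\theta).\tag{5.1}$$

**Lemma 5.2.** *Under (A1), the following hold.*

1. *We have $m<m^*$ on $\bar\Theta\setminus\Theta$, and $\mathcal K$ is a nonempty compact subset of $\Theta$.*
2. *If $\mathcal K$ contains a point with $\tau=0$, then $F$ is sub-Gaussian.*
3. *On $\mathcal K$, we have $\mathbb E\psi_\theta(e)=0$, $0<V=H<\infty$ and $1/V\le\operatorname{Var}(F)$. The last inequality is strict when $\tau>0$.*
4. *For each $(\sigma,\tau)$, only finitely many $\mu$ satisfy $(\mu,\sigma,\tau)\in\mathcal K$.*

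*Proof.* (1) We have $m(\mu,\sigma,\infty)=\log\rho+m(\mu,\sigma,0)<m^*$. It remains to treat $\sigma=0$ with $0<\tau<\infty$, and by scaling we take $\tau=1$.

The density $h$ is convex on $(0,\infty)$. Hence $h(z)+c_0|z|$ is convex on $\mathbb R$, where $c_0=|h'(0+)|$. By Jensen's inequality,
$$h*\varphi_\sigma(z)-h(z)\ge-c_0\big(\mathbb E|z+\sigma Z|-|z|\big)=-2c_0\,\mathbb E(\sigma Z-|z|)_+\ge-2c_0\sigma^2\varphi_\sigma(z).$$
So $f_{\sigma,1}>(1-\rho)h$ everywhere when $\sigma$ is small, and $m(\mu,0,1)<m(\mu,\sigma,1)\le m^*$. By (5.1), every limit point of a maximising sequence therefore lies in $\mathcal K$. This gives existence and compactness.

(2) After standardising $F$, the point is $(0,1,0)$. Put $D_L=\log(f_{1,e^{-L}}/\varphi)$. Maximality gives $\mathbb ED_L(e)\le0$, and Lemma 5.1(4) gives $D_L\ge-CL^{-\kappa}$ for large $L$. Hence $\mathbb P(D_L(e)\ge1)\le CL^{-\kappa}$.

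The same lemma gives
$$D_L(z)\ge z^2/2-(\kappa+1)\log L-2\log(1+|z|)-C .$$
Take $L=\exp\{x^2/(4\kappa+4)\}$ with $x$ large. Then $D_L(z)\ge1$ for $|z|\ge x$, and so $\mathbb P(|e|\ge x)\le Ce^{-cx^2}$.

(3) If $\tau=0$, then $\mu$ and $\sigma^2$ are the mean and variance of $F$, and the claims are immediate.

If $\tau>0$, Lemma 5.1(2) allows differentiation under the expectation. The derivatives in $\mu$, in $\sigma$, and along the ray through $(\sigma,\tau)$ vanish. As in Proposition 2.1, they give $\mathbb E\psi_\theta(e)=0$, $V=H$ and $\mathbb E[e\psi_\theta(e)]=1$. Thus $V>0$ and $1/V\le\operatorname{Var}(F)$. Equality would make $\psi_\theta$ a nonconstant affine function on a set of positive measure, and hence everywhere by analyticity. This is impossible because $\psi_\theta$ is bounded.

(4) On $\mathcal K$ we have $\partial_\mu^2m=-H<0$. The values of $\mu$ in question are therefore isolated, and they form a compact set. ∎

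**Lemma 5.3.** *Under (A1)–(A3), the posterior is almost surely proper for large $n$. For every open neighbourhood $O$ of $\{0\}\times\mathcal K$ in $\mathbb R^{p-1}\times\Theta$, we have $\Pi(O^c\mid\mathbf y_n)\to0$ in probability.*

*Proof.* **Propriety.** Take $n>p$ such that the design has full rank. Consider the set of $\mathbf y_n$ whose OLS coefficients lie in the unit ball and whose residual norm lies in $[1,2]$. By equivariance and Fubini's theorem, the integral of the marginal likelihood over this set is the volume of the ball times $\log2$. Countably many translates and dilates of the set cover almost all of $\mathbb R^n$, so the marginal likelihood is finite almost everywhere.

Fix one such sample size $n_0$. Let $\nu$ be the prior multiplied by the likelihood of the first $n_0$ observations. It is almost surely a finite measure.

**A gap outside $O$.** Let $\Lambda_\theta^T$ be $\log f_\theta$ truncated to $[-T,T]$. We claim that there is $\zeta>0$ such that, for all large $T$ and $n$,
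$$\sup_{O^c}\int\mathbb E\,\Lambda_\theta^T(e-\mathbf x^T\boldsymbol\beta)\,Q_n(d\mathbf x)\le m^*-4\zeta .\tag{5.2}$$
Otherwise there are $T_j,n_j\to\infty$ and $(\boldsymbol\beta_j,\theta_j)\in O^c$ along which the integral has lower limit at least $m^*$. Pass to a subsequence on which $(\sigma_j,\tau_j)$ converges in $[0,\infty]^2$, and $(\mu_j,\boldsymbol\beta_j)$ either converges or diverges with a limiting direction. Choose $X_j\sim Q_{n_j}$ converging almost surely to $X\sim Q$. The integrands are at most $\log(1+M)$, so we may apply Fatou's lemma together with (5.1).

In the divergent case, $|\mu_j+X_j^T\boldsymbol\beta_j|\to\infty$ with positive probability, by (A2). The integrals then tend to $-\infty$, a contradiction.

In the convergent case, the limit satisfies $\mathbb E\,m(\mu+X^T\boldsymbol\beta,\sigma,\tau)\ge m^*$. Hence $(\mu+X^T\boldsymbol\beta,\sigma,\tau)\in\mathcal K$ almost surely. Lemma 5.2(4), (A2) and (A3) force $\boldsymbol\beta=0$. The limit then lies in $O$, again a contradiction. This proves (5.2).

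**The numerator.** By unimodality, the upper level sets of $(\mathbf x,e)\mapsto\Lambda^T_\theta(e-\mathbf x^T\boldsymbol\beta)$ are slabs, which form a Vapnik–Chervonenkis class. The uniform law of large numbers for such a class needs only independent observations. Integrating it over the levels and using (5.2) gives, with probability tending to one,
$$\sup_{O^c}\sum_{n_0<i\le n}\Lambda_\theta^T(e_i-\mathbf x_i^T\boldsymbol\beta)\le n(m^*-3\zeta).$$
Now $f_\theta\le e^{\Lambda_\theta^T}(1+e^{-T}f_\theta)$. On this event, the unnormalised posterior mass of $O^c$ is therefore at most
$$e^{n(m^*-3\zeta)}\int\prod_{n_0<i\le n}\{1+e^{-T}f_\theta(e_i-\mathbf x_i^T\boldsymbol\beta)\}\,d\nu .$$
Given the first $n_0$ errors, the integral has mean at most $(1+Me^{-T})^n$ times the mass of $\nu$. Choosing $T$ with $Me^{-T}\le\zeta$, we obtain the bound $O_P(e^{n(m^*-2\zeta)})$.

**The denominator.** By Lemma 5.1(4), there is $\theta_1$ with $\tau_1>0$ and $m(\theta_1)>m^*-\zeta/2$. By Lemma 5.1(2), on a small ball of radius $r$ about $(0,\theta_1)$ the log-likelihood is at least
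$$\sum_i\log f_{\theta_1}(e_i)-Cr\sum_i(1+|\mathbf x_i|).$$
For $r$ small, the marginal likelihood thus exceeds $e^{n(m^*-\zeta)}$ with probability tending to one. ∎

### 5.3 Proof of Theorem 3.1

Replace the intercept by $\mu+\bar{\mathbf x}_n^T\boldsymbol\beta$, so that the covariates are centred. The prior is unchanged. Since $\bar{\mathbf x}_n$ is bounded, neither Lemma 5.3 nor the assertions of the theorem are affected.

Put $\mathbf d_i=S_n^{-1/2}(\mathbf x_i-\bar{\mathbf x}_n)$. By (A2), $|\mathbf x|^2$ is uniformly integrable under the $Q_n$, and
$$\sum_i\mathbf d_i=0,\qquad\sum_i\mathbf d_i\mathbf d_i^T=I,\qquad\max_i|\mathbf d_i|\to0 .$$

Let $N$ be a compact box that is a neighbourhood of $\mathcal K$ in $\Theta$. There are two cases.

- **Case I:** $\tau>0$ on $\mathcal K$. We take $N\subset\{\tau>0\}$ and use Lemma 5.1(2).
- **Case II:** $\mathcal K$ meets $\{\tau=0\}$. Then $F$ is sub-Gaussian, and we use Lemma 5.1(3).

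In both cases $V$ and $H$ are continuous on $N$.

**Step 1: two independent limit processes.** Fix $\theta_0\in\mathcal K$. For $\theta\in N$, define
$$G_n(\theta)=\frac1{\sqrt n}\sum_i\Big\{\log\frac{f_\theta(e_i)}{f_{\theta_0}(e_i)}-m(\theta)+m^*\Big\},\qquad\Delta_n(\theta)=\sum_i\mathbf d_i\psi_\theta(e_i).$$
Each coordinate has the form $\sum_iw_i\{g_\theta(e_i)-\mathbb Eg_\theta(e)\}$ with $\sum_iw_i^2=1$ and $\max_i|w_i|\to0$. The finite-dimensional distributions converge by Lindeberg's theorem. We check asymptotic equicontinuity.

In Case I, $|g_\theta-g_{\theta'}|\le C|\theta-\theta'|$. By Hoeffding's inequality the increments are sub-Gaussian for the Euclidean metric, uniformly in $n$. Equicontinuity follows by chaining (van der Vaart and Wellner, 1996, Corollary 2.2.8).

In Case II, the process equals
$$-\int g_\theta'(z)\sum_iw_i\{\mathbb 1(e_i\le z)-F(z)\}\,dz .$$
Its expected modulus of continuity at distance $\delta$ is therefore at most
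$$\int\sup_{|\theta-\theta'|\le\delta}|g_\theta'(z)-g_{\theta'}'(z)|\,\sqrt{F(z)(1-F(z))}\,dz .$$
This tends to zero with $\delta$, by Lemma 5.1(3) and dominated convergence.

Thus $(G_n,\Delta_n)$ converges weakly, in the uniform norm, to a continuous centred Gaussian process $(G,\Delta)$. The cross-covariances vanish because $\sum_i\mathbf d_i=0$, so $G$ and $\Delta$ are independent. For $\theta\in\mathcal K$, we have $\Delta(\theta)\sim\mathcal N(0,V(\theta)I)$.

**Step 2: the slopes given $\theta$.** By Lemma 5.3, we can choose $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ such that the posterior probability of
$$\{|\boldsymbol\beta|\le\delta_n\}\times N_n,\qquad N_n=\{\theta\in\Theta:\operatorname{dist}(\theta,\mathcal K)\le\delta_n\},$$
tends to one in probability. We restrict the posterior to this set.

For $\theta\in N$ and all $z$ and $t$,
$$\big|\log f_\theta(z-t)-\log f_\theta(z)-t\psi_\theta(z)+\tfrac12t^2\psi_\theta'(z)\big|\le t^2\min(1,|t|)A(z),$$
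where $A=C$ in Case I and $A(z)=C(1+|z|)^3$ in Case II. For $|t|\le1$ this is Taylor's theorem. For $|t|>1$ it follows from the bounds on $\psi_\theta$ and $\psi_\theta'$.

By uniform integrability, the mean of $\sum_i|\mathbf d_i|^2\min(1,\delta_n|\mathbf x_i-\bar{\mathbf x}_n|)A(e_i)$ tends to zero. Also, $\sum_i\mathbf d_i\mathbf d_i^T\psi_\theta'(e_i)\to H(\theta)I$ in probability by Chebyshev's inequality. This convergence is uniform on $N$, because $\psi'_\theta$ is continuous in $\theta$ and has an integrable envelope.

With $\mathbf u=S_n^{1/2}\boldsymbol\beta$, the restricted posterior density of $(\mathbf u,\theta)$ is therefore proportional to
$$\pi(\theta)\exp\big[n\{m(\theta)-m^*\}+\sqrt n\,G_n(\theta)\big]\,\exp\big[\mathbf u^T\Delta_n(\theta)-\tfrac12|\mathbf u|^2\{H(\theta)+o_P(1)\}\big],\tag{5.3}$$
where the $o_P(1)$ is uniform.

For large $n$, $H$ is bounded away from zero on $N_n$. Moreover $\sup_N|\Delta_n|=O_P(1)$, and the range of $\mathbf u$ contains a ball of diverging radius. Two conclusions follow, uniformly over $\theta\in N_n$:

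- the conditional law of $\mathbf u$ is within $o_P(1)$ in total variation of $\mathcal N(\Delta_n(\theta)/H(\theta),\,I/H(\theta))$;
- the integral over $\mathbf u$ of the last factor in (5.3) is $e^{O_P(1)}$.

**Step 3: the posterior selects one maximiser.** If $G(\theta)-G(\theta')$ has variance zero, then $f_\theta/f_{\theta'}$ is constant on a set of positive measure. Analyticity and injectivity then give $\theta=\theta'$. A continuous Gaussian process on a compact metric space whose increments all have positive variance almost surely has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6).

Let $\hat\theta$ be the maximiser of $G$ on $\mathcal K$, and let $\hat\theta_n$ be a measurable maximiser of $G_n$ on $\mathcal K$. By continuous mapping, $(\hat\theta_n,G_n,\Delta_n)$ converges weakly to $(\hat\theta,G,\Delta)$.

Fix $\xi,\varepsilon>0$. By this convergence, there are $\zeta>0$ and a finite set $\mathcal K_0\subset\mathcal K$ such that, for large $n$ and with probability at least $1-\varepsilon$,
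$$\sup\{G_n(\theta):\theta\in N_n,\ |\theta-\hat\theta_n|\ge\xi\}\le\max_{\mathcal K_0}G_n-\zeta .\tag{5.4}$$

For each point of $\mathcal K_0$, there are subsets of $N_n$ that shrink to it, have prior mass $e^{-o(\sqrt n)}$, and on which $m\ge m^*-o(n^{-1/2})$. If the point has $\tau>0$, take the ball of radius $1/n$. If it is $(\mu,\sigma,0)$, take
$$|\mu'-\mu|\le1/n,\qquad|\sigma'-\sigma|\le1/n,\qquad\tau'\le\sigma'\exp(-n^a),$$
with $1/(2\kappa)<a<1/2$, and apply Lemma 5.1(4). Such an $a$ exists because $\kappa>1$.

Use these sets to bound the normalising constant in (5.3) from below. Since $m\le m^*$, inequality (5.4) and equicontinuity bound the posterior probability of $\{|\theta-\hat\theta_n|\ge\xi\}$ by $\exp\{-\zeta\sqrt n+o_P(\sqrt n)\}$. This proves the second assertion of (a).

**Step 4: conclusion.** Define
$$\hat{\boldsymbol\beta}_n=\boldsymbol\beta_0+v_nS_n^{-1/2}\Delta_n(\hat\theta_n).$$
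By Step 3 and equicontinuity, we may replace $\theta$ with $\hat\theta_n$ in the normal law of Step 2. By Lemma 5.2(3), $H(\hat\theta_n)=V(\hat\theta_n)=1/v_n$. This proves (a).

The vector in (b) equals $\Delta_n(\hat\theta_n)/V(\hat\theta_n)^{1/2}$. It converges to $\Delta(\hat\theta)/V(\hat\theta)^{1/2}$, jointly with $\hat\theta_n$. Since $\hat\theta$ is a function of $G$, it is independent of $\Delta$. The limit is therefore standard normal conditionally on $\hat\theta$, which proves (b).

Result (d) follows from Lemma 5.2(1)–(3) and the continuity of $V$. When $F$ is normal it belongs to the model, so it is the unique maximiser, and $\psi_{\hat\theta_n}(z)=(z-\mu_0)/\sigma_0^2$ makes $\hat{\boldsymbol\beta}_n$ the OLS estimator.

Finally, by (a), the standardised posterior quantiles and medians differ by $o_P(1)$ from those of the approximating normal law. The same holds for the standardised radius of the ellipsoid. Result (c) then follows from (b). ∎

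### 5.4 Proof of Theorem 3.2

*Proof of Result (a).* Let $\boldsymbol\gamma=(\mu,\boldsymbol\beta)$ and $r_i=y_i-\mu-\mathbf x_i^T\boldsymbol\beta$. For any $p+1$ observations, some nontrivial linear combination of their residuals is free of $\boldsymbol\gamma$. It is affine in $\omega$ and eventually nonzero, hence eventually bounded away from zero. So there is $\delta>0$ such that, for large $\omega$ and all $\boldsymbol\gamma$, at most $p$ residuals have modulus below $\delta$.

Put $J(\sigma)=\{1+\log(1+\delta/\sigma)\}^{-\kappa-1}$. For $|r|\ge\delta$, we have $h_\sigma(r)\le CJ(\sigma)/(\sigma+|r|)$. Partition $\mathbb R^p$ according to which $p$ residuals are smallest, and use those residuals as variables of integration, much as in Gagnon et al. (2020). Since $k\ge p+1$, this gives
$$\int\prod_{i:\,b_i=0}h_\sigma(r_i)\,d\boldsymbol\gamma\le\frac{CJ(\sigma)}{\sigma+\delta},\tag{5.5}$$
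which is integrable against $d\sigma/\sigma$.

Divide the unnormalised posterior density of $(\boldsymbol\gamma,\sigma,\lambda)$ by $\prod_{b_i\ne0}(1-\rho)h(y_i)$. By Lemma 5.1(2), the result converges pointwise to the unnormalised density given $\mathbf y_k$. By Lemma 5.1(1), it is at most
$$\frac{W(\lambda)}{\sigma}\,\frac{\prod_{i=1}^nh_\sigma(r_i)}{\prod_{b_i\ne0}h(y_i)},\qquad W(\lambda)=C\,\frac{\{1+\log(1+\lambda)\}^{n(\kappa+1)}}{(1+\lambda)^2},$$
and $W$ is integrable. For an outlier, $h(y_i)$ is of order $\omega^{-1}(\log\omega)^{-\kappa-1}$.

Choose $c_0$ so that, for large $\omega$, $|\boldsymbol\gamma|\le c_0\omega$ implies $|r_i|\ge|y_i|/2$ for every outlier. There are three regions.

1. If $|\boldsymbol\gamma|\le c_0\omega$ and $\sigma\le\sqrt\omega$, then $h_\sigma(r_i)\le Ch(y_i)$ for the outliers. Dominated convergence applies, by (5.5).
2. If $|\boldsymbol\gamma|\le c_0\omega$ and $\sigma>\sqrt\omega$, then $h_\sigma(r_i)\le C/\omega$ for the outliers. By (5.5), this region contributes $O(\omega^{-1/2}(\log\omega)^{\ell(\kappa+1)})$.
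3. If $|\boldsymbol\gamma|>c_0\omega$, then any $p$ nonoutliers include one with $|r_i|\ge c\omega$. So at least $k-p+1\ge\ell+1$ residuals are that large. Since $n-p\ge\ell+1$, integrating out the $p$ smallest residuals bounds $\int\prod_ih_\sigma(r_i)\,d\boldsymbol\gamma$ over this region by $CJ(\sigma)(\sigma+\omega)^{-\ell-1}$. The region therefore contributes $O(\omega^{-1}(\log\omega)^{1+\ell(\kappa+1)})$.

The unnormalised densities thus converge in $L^1$, which proves (a). ∎

*Proof of Result (b).* Take $\sigma_0=1$. Write $m=\alpha m_1+(1-\alpha)m_2$ for the contributions of the two components. Both $m_1$ and $m_2$ are bounded above, uniformly in $\omega$. Choose any $\theta=\theta_\omega\in\mathcal K$. Evaluating $m$ at $(0,1,\omega)$ gives
$$m(\theta)\ge-(1-\alpha)\log\omega-C.\tag{5.6}$$

A symmetric unimodal density is at most $1/(2|z|)$ at $z$. If $|\mu|\ge\omega/2$, Jensen's inequality gives $m_1(\theta)\le\log\{f_{\sigma,\tau}*\varphi(\mu)\}\le-\log\omega$. For large $\omega$ this contradicts (5.6), because $\alpha>1-\alpha$. Hence $|\mu|<\omega/2$ and $m_2(\theta)\le-\log\omega$. By (5.6), both $m_1(\theta)$ and $m_2(\theta)+\log\omega$ are then bounded below.

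The first of these bounds, with (5.1) applied to $m_1$, shows that $\mu$ and $\sigma$ are bounded. The second, with Lemma 5.1(1), shows that $\tau/\omega$ stays in a compact subset of $(0,\infty)$, because $uh(u)\to0$ as $u\to0$ and as $u\to\infty$.

The function $\log h_\tau$ is Lipschitz with constant $(\kappa+2)/\tau\to0$. Therefore $f_\theta/h_\tau\to1-\rho$ and $\psi_\theta\to0$, uniformly on the support of $F_\omega$. The same holds at the parameter $(0,1,\tau)$. The inequality $m(\theta)\ge m(0,1,\tau)$ thus gives
$$m_1(\theta)\ge\log\rho+\int\varphi\log\varphi-o(1).$$

By (5.1), every limit point $(\bar\mu,\bar\sigma,\infty)$ of $\theta_\omega$ has $\bar\sigma>0$ and satisfies
$$\int\varphi(z)\log\varphi_{\bar\sigma}(z-\bar\mu)\,dz\ge\int\varphi\log\varphi .$$
This forces $(\bar\mu,\bar\sigma)=(0,1)$.

It follows that $\psi_\theta(z)\to z$ for each fixed $z$. Lemma 5.1(3) and dominated convergence now give $V(\theta)\to\alpha$. ∎
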